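# A Short Proof of the Performance Guarantees of Sequential Random Distortion Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sequential test *Seq*RDT of Khanduri, Pastor, Sharma and Varshney decides whether the empirical mean of a random signal observed in noise lies within a tolerance of a model. Its main guarantees are that it stops almost surely, that its probabilities of false alarm (PFA) and missed detection (PMD) vanish as its buffer grows, and that, in Gaussian noise, they obey explicit bounds that decrease with the buffer size. We give a short, self-contained proof of all these statements, with the same bounds and no added assumption. One application of Chebyshev's inequality locates both thresholds. It replaces the Berry-Esseen theorem and the Marcum function asymptotics in the proof of consistency, and it reduces the convergence of the series bounds to a second moment. We also repair one step of the original monotonicity proof.

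**Index Terms**—Sequential testing, random distortion testing, non-parametric testing, Chebyshev's inequality.

## I. INTRODUCTION

A sequential test lets the data determine when to stop. The classical example, Wald's sequential probability ratio test [1], requires the distribution of the observations under each hypothesis. When these distributions are unavailable, one can ask instead whether the signal is within a tolerance of a nominal value. For a deterministic parameter, this question goes back to Hodges and Lehmann [2]. For a random signal with unknown distribution, it is the random distortion testing (RDT) problem of Pastor and Nguyen [3].

Khanduri, Pastor, Sharma and Varshney [4] analyzed a sequential solution, *Seq*RDT. Their main result has an asymptotic part [4, Theorem 4.2] and a non-asymptotic part [4, Theorem 5.2]. The first is derived from the Berry-Esseen theorem through a proposition and four lemmas. The second involves a series whose convergence takes a separate appendix, based on an integral comparison, a change of variables and further lemmas on the thresholds. Related work treats a truncated test [5] and an estimated noise variance [6], but we know of no proof of these two theorems other than that of [4].

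In this work, we prove both parts without using any lemma of [4]. The contributions are the following:

- We obtain the asymptotic part from Chebyshev's inequality and the triangle inequality, with no normal approximation.
- We obtain the convergence of the series, for PFA and PMD together, from the same threshold estimate in one line.
- We prove that the minimum of the two upper bounds decreases with the buffer size. In [4], this is deduced from the assertion that each bound decreases. That assertion can fail for the series bound, and a two-case argument replaces it.

Several ingredients are not ours. The inclusions (3), the conditioning and union bound of Section V, and the proof of the auxiliary Theorem 5.1, included for completeness, follow [4]. Lemma A.1 is a condensed form of the differentiation in [4, Lemma B.3]. Once the thresholds are located, our proof of Theorem 4.2 is the textbook consistency argument.

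Section II states the problem and Section III the test statistic. Sections IV and V prove the theorems, which keep their numbers from [4]. Section VI records two by-products and Section VII concludes.

*Notation:* We write $\langle U\rangle_N=\frac1N\sum_{n=1}^N U_n$ and $x\wedge y=\min(x,y)$, and abbreviate "almost surely" to (a-s). Throughout, $Z\sim\mathcal N(0,1)$ has density $\varphi$ and distribution function $\Phi$. For $a\in\mathbb R$ and $b\ge0$, the Marcum function of order $1/2$ is
$$Q(a,b)=\mathbb P[\,|a+Z|>b\,]=1-\Phi(b-a)+\Phi(-b-a).$$
As a function of $b$, it decreases continuously and strictly from $1$ to $0$. Hence, for $\gamma\in(0,1)$, there is a unique $\lambda_\gamma(\rho)>0$ with $Q(\rho,\lambda_\gamma(\rho))=\gamma$, and it decreases strictly with $\gamma$.

## II. PROBLEM STATEMENT AND ASSUMPTIONS

The observations are $Y_n=\Xi_n+X_n$ for $n\ge1$. The signal $\Xi$ is an arbitrary real random sequence. The noise $X$ is independent of $\Xi$, and its samples are i.i.d. with mean $0$, variance $1$ and finite third moment. Given a model $\xi_0\in\mathbb R$, set $R_N=|\langle\Xi\rangle_N-\xi_0|$. Given $0<\tau<\tau_H$ and $N_0\ge1$, the hypotheses are
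$$\begin{cases}\mathcal H_0:\ \forall N\ge N_0,\quad R_N\le\tau&\text{(a-s)},\\ \mathcal H_1:\ \forall N\ge N_0,\quad \tau<R_N\le\tau_H&\text{(a-s)}.\end{cases}$$

### A. Assumptions

The two assumptions of [4] involve constants $0\le\tau^-<\tau<\tau^+$. Each is in force only where it is invoked.

*Assumption 2.1 (Separation in the limit):* $\langle\Xi\rangle_N$ converges (a-s) to a real random variable. The limit $R_\infty$ of $R_N$ satisfies $R_\infty\le\tau^-$ (a-s) under $\mathcal H_0$ and $R_\infty\ge\tau^+$ (a-s) under $\mathcal H_1$.

*Assumption 2.2 (Separation at finite sample sizes):* For all $N\ge N_0$, $R_N\le\tau^-$ (a-s) under $\mathcal H_0$ and $R_N\ge\tau^+$ (a-s) under $\mathcal H_1$. In particular, $\tau^+\le\tau_H$.

## III. TEST STATISTIC

The statistic is $S_N=|\langle Y\rangle_N-\xi_0|$. Since $|S_N-R_N|\le|\langle X\rangle_N|$, Chebyshev's inequality gives, for every $\varepsilon>0$,
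$$\mathbb P[\,|S_N-R_N|\ge\varepsilon\,]\le\frac1{N\varepsilon^2}.\tag{1}$$

Fix $\alpha,\beta\in(0,1/2)$. The statistic is compared with the two thresholds
$$\lambda_L(N)=\frac{\lambda_{1-\beta}(\tau\sqrt N)}{\sqrt N}\;<\;\lambda_H(N)=\frac{\lambda_\alpha(\tau\sqrt N)}{\sqrt N},$$
and the outcome is
$$d_N=\begin{cases}0&\text{if }S_N\le\lambda_L(N),\\ 1&\text{if }S_N>\lambda_H(N),\\ \infty&\text{otherwise (no decision).}\end{cases}\tag{2}$$

## IV. ALGORITHM: *Seq*RDT

Let $M\ge N_0-1$ be the buffer size, and write $m=M+1$ throughout. *Seq*RDT stops at
$$T=\inf\{N\ge m: d_N\ne\infty\}$$
and accepts $\mathcal H_{d_T}$. Under $\mathcal H_i$, the error event is $E=[T<\infty,\ d_T=1-i]$. Its probability is denoted by $\mathbb P_{\rm FA}(M)$ if $i=0$ and by $\mathbb P_{\rm MD}(M)$ if $i=1$. Any decision made from time $m$ onward ends the test, so
$$[d_m=1-i]\subset E\subset[d_m\ne i],\qquad [T>N]\subset[d_N\ne i]\quad(N\ge m).\tag{3}$$

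### A. Threshold properties

The following estimate is the key to the simplification.

**Proposition 4.1:** Let $\kappa=(\alpha\wedge\beta)^{-1/2}$. For every $N\ge1$, both $\lambda_L(N)$ and $\lambda_H(N)$ are within $\kappa/\sqrt N$ of $\tau$.

*Proof:* Let $\rho=\tau\sqrt N$ and $\lambda=\lambda_\gamma(\rho)$, where $\gamma\in\{\alpha,1-\beta\}$. The event $[\,|\rho+Z|>\lambda\,]$ and its complement have probabilities $\gamma$ and $1-\gamma$, both at least $\kappa^{-2}$. By the triangle inequality, one of them implies $|Z|\ge|\lambda-\rho|$: the first if $\lambda\ge\rho$, and the second otherwise. Therefore $\kappa^{-2}(\lambda-\rho)^2\le\mathbb E[Z^2]=1$, that is, $|\lambda-\rho|\le\kappa$. Divide by $\sqrt N$. ∎

**Theorem 4.2 (Asymptotics: $T$, PFA and PMD):** Under Assumption 2.1:

(i) $\mathbb P[T<\infty]=1$ under both $\mathcal H_0$ and $\mathcal H_1$;

(ii) $\lim_{M\to\infty}\mathbb P_{\rm FA}(M)=\lim_{M\to\infty}\mathbb P_{\rm MD}(M)=0$.

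*Proof:* By (1) and Proposition 4.1, both $S_N-\lambda_L(N)$ and $S_N-\lambda_H(N)$ converge in probability to $R_\infty-\tau$. This limit is at most $\tau^--\tau<0$ under $\mathcal H_0$ and at least $\tau^+-\tau>0$ under $\mathcal H_1$. By (2), it follows that $\mathbb P[d_N\ne i]\to0$ under $\mathcal H_i$. Both statements now follow from (3). ∎

## V. ANALYSIS: PFA AND PMD

For $r\ge0$, set
$$Q^L_N(r)=Q\big(r\sqrt N,\lambda_{1-\beta}(\tau\sqrt N)\big),\qquad Q^H_N(r)=Q\big(r\sqrt N,\lambda_\alpha(\tau\sqrt N)\big).$$
These are the probabilities that $|r+Z/\sqrt N|$ exceeds $\lambda_L(N)$ and $\lambda_H(N)$, respectively. Thus $Q^H_N\le Q^L_N$, and both are non-decreasing in $r$ by Lemma A.1(i). If the noise is Gaussian, conditioning on $\langle\Xi\rangle_N$ and using the symmetry of $Z$ gives
$$\mathbb P[d_N\ne0]=\mathbb E\big[Q^L_N(R_N)\big],\qquad \mathbb P[d_N=1]=\mathbb E\big[Q^H_N(R_N)\big].\tag{4}$$

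To treat both errors at once, we define three sequences $c_N\le a_N\le u_N$ under each hypothesis:

| | $c_N$ | $a_N$ | $u_N$ |
|---|---|---|---|
| $\mathcal H_0$ (PFA) | $Q^H_N(0)$ | $Q^H_N(\tau^-)$ | $Q^L_N(\tau^-)$ |
| $\mathcal H_1$ (PMD) | $1-Q^L_N(\tau_H)$ | $1-Q^L_N(\tau^+)$ | $1-Q^H_N(\tau^+)$ |

The next theorem is not used elsewhere in this paper. It is stated in terms of the error in the Berry-Esseen theorem [7, Chap. III], according to which there is an absolute constant $C<0.8$ such that
$$\sup_x\big|\mathbb P[\sqrt N\langle X\rangle_N\le x]-\Phi(x)\big|\le\delta_N:=C\,\mathbb E\big[|X_1|^3\big]/\sqrt N.$$

**Theorem 5.1 (Non-asymptotics: general noise):** With $c_m$ taken from the corresponding row of the table,
$$c_m-2\delta_m\le\mathbb P_{\rm FA}(M)\le1-\beta+2\delta_m,\qquad c_m-2\delta_m\le\mathbb P_{\rm MD}(M)\le1-\alpha+2\delta_m.$$

*Proof:* The probabilities that $\sqrt m\langle X\rangle_m$ and $Z$ fall in a given interval differ by at most $2\delta_m$. Hence (4) holds at $N=m$ up to an error of $2\delta_m$. Insert this in (3), bound $R_m$ by the endpoints of its range, $[0,\tau]$ or $[\tau,\tau_H]$, and use $Q^L_m(\tau)=1-\beta$ and $Q^H_m(\tau)=\alpha$. ∎

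For the Gaussian case, set $b_N=u_N-c_N\ge0$ and
$$V_m=a_m+\sum_{N>m}\big(a_N\wedge b_m\wedge\dots\wedge b_{N-1}\big).\tag{5}$$
Under either hypothesis, $u_m$ and $V_m$ are exactly the bounds ${\rm UB1}(M)$ and ${\rm UB2}(M)$ of [4, (26)–(29)], and $c_m$ is the lower bound of [4, (25)].

**Theorem 5.2 (Non-asymptotics: Gaussian noise):** Suppose that Assumption 2.2 holds and that $X_1\sim\mathcal N(0,1)$. Then, under either hypothesis:

(i) $c_m\le\mathbb P(E)\le u_m\wedge V_m$, and $V_m$ is finite;

(ii) $u_m\wedge V_m$ decreases strictly with $m$.

*Proof of statement (i):* Under $\mathcal H_i$ and for $N\ge N_0$, $R_N$ lies (a-s) in $[0,\tau^-]$ if $i=0$ and in $[\tau^+,\tau_H]$ if $i=1$. Thus (4) gives
$$c_N\le\mathbb P[d_N=1-i]\le a_N,\qquad\mathbb P[d_N\ne i]\le u_N,\tag{6}$$
and, by subtraction, $\mathbb P[d_N=\infty]\le b_N$. By (3), $c_m\le\mathbb P(E)\le u_m$.

An error at time $m$ has probability at most $a_m$. An error at time $N>m$ requires $d_N=1-i$ and $d_m=\dots=d_{N-1}=\infty$, so its probability is at most the term of index $N$ in (5). Summing gives $\mathbb P(E)\le V_m$.

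For finiteness, let $g=\tau-\tau^-$ under $\mathcal H_0$ and $g=\tau^+-\tau$ under $\mathcal H_1$. In these two cases, $u_N$ is the probability that
$$|\tau^-+Z/\sqrt N|>\lambda_L(N),\qquad\text{respectively}\qquad|\tau^++Z/\sqrt N|\le\lambda_H(N).$$
By Proposition 4.1, either inequality implies $|Z|+\kappa\ge g\sqrt N$. Since $\sum_{N\ge1}\mathbb P[W\ge N]\le\mathbb E[W]$ for any random variable $W\ge0$,
$$V_m\le\sum_{N\ge1}u_N\le\sum_{N\ge1}\mathbb P\Big[\frac{(|Z|+\kappa)^2}{g^2}\ge N\Big]\le\frac{(1+\kappa)^2}{g^2}.\tag{7}$$

*Proof of statement (ii):* By Lemma A.1(ii), $a_N$ and $u_N$ decrease strictly with $N$. There are two cases.

- If $b_m\le a_{m+1}$, keeping only the term $N=m+1$ of the series in (5) gives $V_m\ge a_m+b_m\ge c_m+b_m=u_m$. Hence $u_m\wedge V_m=u_m>u_{m+1}$.
- If $b_m>a_{m+1}$, then $b_m>a_N$ for all $N>m$, so $b_m$ can be deleted from every minimum in (5). Hence $V_m=a_m+V_{m+1}>V_{m+1}$, while $u_m>u_{m+1}$.

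In both cases, $u_m\wedge V_m>u_{m+1}\wedge V_{m+1}$. ∎

*Remark 1:* The minimum with $u_m$ is essential in statement (ii). Appendix B shows that $V_m$ alone can increase with $m$.

## VI. AN EXTENSION

The proof of Theorem 4.2 uses the noise only through the convergence of $\langle X\rangle_N$ to $0$ in probability. The theorem therefore holds for every noise with this property, even if its samples are correlated, depend on the signal or have infinite variance. Convergence in probability also suffices in Assumption 2.1.

In the setting of Theorem 5.2, combining (3), (6) and (7) also bounds the mean stopping time:
$$\mathbb E[T]=m+\sum_{N\ge m}\mathbb P[T>N]\le M+1+\frac{(1+\kappa)^2}{g^2}.$$

## VII. CONCLUSION

Both thresholds of *Seq*RDT lie within $\kappa/\sqrt N$ of the tolerance. This estimate yields almost sure termination, vanishing error probabilities and the convergence of the series bounds. The only other analytic input to the main result is the differentiation below.

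## APPENDIX A
## MONOTONICITY OF THE MARCUM FUNCTION

**Lemma A.1:**

(i) For $b>0$, $Q(a,b)$ is non-decreasing in $a\ge0$.

(ii) For $\gamma\in(0,1)$, the map $s\in(0,\infty)\mapsto Q(rs,\lambda_\gamma(\tau s))$ decreases strictly if $0\le r<\tau$ and increases strictly if $r>\tau$.

*Proof:* Let $f(a,b)=\varphi(b-a)+\varphi(b+a)>0$. Since $\varphi(b-a)/\varphi(b+a)=e^{2ab}$,
$$\partial_bQ=-f,\qquad\partial_aQ=\varphi(b-a)-\varphi(b+a)=f\tanh(ab).$$
This proves (i). By the implicit function theorem, $\lambda_\gamma$ is differentiable and $\lambda_\gamma'(\rho)=\tanh(\rho\lambda_\gamma(\rho))$. With $\lambda=\lambda_\gamma(\tau s)$, the chain rule gives
$$\frac{\mathrm d}{\mathrm ds}Q\big(rs,\lambda_\gamma(\tau s)\big)=f(rs,\lambda)\,\big[r\tanh(rs\lambda)-\tau\tanh(\tau s\lambda)\big].$$
This has the sign of $r-\tau$, because $x\mapsto x\tanh(xs\lambda)$ increases strictly on $[0,\infty)$. ∎

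## APPENDIX B
## THE SERIES BOUND ALONE NEED NOT DECREASE

This appendix only justifies Remark 1. Consider PFA with $\alpha=\beta=2/5$, and fix $m$. The sequence $c_N=Q(0,\lambda_\alpha(\tau\sqrt N))$ does not depend on $\tau^-$ and decreases strictly by Lemma A.1(ii). Each of its terms tends to $2/5$ as $\tau\downarrow0$, so we can fix $\tau>0$ such that $c_{m+1}>1/5$.

Now let $\tau^-\uparrow\tau$. For each $N$, we have $a_N\to2/5$ and $b_N\to3/5-c_N$. Consequently, for each $N\ge m+2$, the non-negative difference
$$\Delta_N=(a_N\wedge b_{m+1}\wedge\dots\wedge b_{N-1})-(a_N\wedge b_m\wedge\dots\wedge b_{N-1})$$
tends to $(3/5-c_{m+1})-(3/5-c_m)=c_m-c_{m+1}>0$. By (5),
$$V_{m+1}-V_m\ge-2+\sum_{N\ge m+2}\Delta_N,$$
and the right-hand side tends to $+\infty$ by Fatou's lemma. Hence $V_{m+1}>V_m$ when $\tau^-$ is close enough to $\tau$.

## REFERENCES

[1] A. Wald, "Sequential tests of statistical hypotheses," *The Annals of Mathematical Statistics*, vol. 16, no. 2, pp. 117–186, 1945.

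[2] J. L. Hodges and E. L. Lehmann, "Testing the approximate validity of statistical hypotheses," *Journal of the Royal Statistical Society, Series B*, vol. 16, no. 2, pp. 261–268, 1954.

[3] D. Pastor and Q.-T. Nguyen, "Random distortion testing and optimality of thresholding tests," *IEEE Transactions on Signal Processing*, vol. 61, no. 16, pp. 4161–4171, 2013.

[4] P. Khanduri, D. Pastor, V. Sharma, and P. K. Varshney, "Sequential random distortion testing of non-stationary processes," *IEEE Transactions on Signal Processing*, vol. 67, no. 21, pp. 5450–5462, 2019. Numbering as in the version HAL hal-02280166.

[5] P. Khanduri, D. Pastor, V. Sharma, and P. K. Varshney, "Truncated sequential non-parametric hypothesis testing based on random distortion testing," *IEEE Transactions on Signal Processing*, vol. 67, no. 15, pp. 4027–4042, 2019.

[6] "Asymptotic random distortion testing and application to change-in-mean detection," conference paper, HAL hal-03238994, deposited by D. Pastor, 2021.

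[7] A. N. Shiryaev, *Probability*, Springer-Verlag, 1995.
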